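\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ts}{\theta^*}
\newcommand{\ba}{\bar\alpha_n}
\newcommand{\bs}{\bar\sigma}

\begin{document}
\title{A short proof of the limit theory for distributed quasi-Newton robust estimation under differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhu and Zhu (2024) proposed a private, Byzantine-robust quasi-Newton estimator and stated its convergence rate and asymptotic normality. This paper gives a short proof of their theorem in a corrected form. One concentration inequality shows that each iteration contracts the error by $\sqrt{p\log n/n}$, where $p$ is the dimension and $n$ is the sample size on each of $m$ node machines. Consequently, only the gradient needs a normal approximation. The theorem as printed is false. It holds once the Byzantine proportion $\alpha_n$ is replaced by $\alpha_n+1/m+1/\sqrt n$, the sample Hessians satisfy a weak continuity condition and, for the normal limit, the gradient covariance is well conditioned. Counterexamples show that none of these changes can be omitted. For $m=O(n)$, the rate is exactly the one originally claimed.
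\end{abstract}

\section{Introduction}
When sensitive data are spread over many machines, an estimation procedure should send few messages, perturb each of them, and withstand machines that lie. The algorithm of \citet{WZZ}, referred to below as WZZ, addresses these demands with five transmitted vectors. It computes an initial estimator and improves it by one Newton step and one BFGS step. Each message receives Gaussian noise, and the messages are merged by the Distributed Composite Quantile (DCQ) estimator.

The DCQ estimator is discontinuous, and it is applied to statistics evaluated at points that depend on all the data and on the Byzantine machines. This makes the algorithm look hard to analyze. We show that crude bounds suffice for every message except the gradient.

\subsection{Problem formulation}
Let $f$ be a convex loss, and let $\ts$ minimize $F_\mu(\theta)=\E f(X,\theta)$ over $\Theta\subset\R^p$. A central processor $\mathcal I_0$ and node machines $\mathcal I_1,\dots,\mathcal I_m$ each hold $n$ observations, all independent copies of $X$. A set $\mathcal B\subset\{1,\dots,m\}$ of $\alpha_nm$ machines is Byzantine. Their messages are arbitrary and may depend on all the data.

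The main result of WZZ is their Theorem 4.3. Under regularity assumptions and
\begin{equation}\label{growth}
p^2\log^2n/n\to0,\qquad \log^3n/m\to0,\qquad \alpha_n=O(1/\log n),
\end{equation}
it asserts that the final estimator satisfies
\begin{equation}\label{claim}
\|\hat\theta_{qN,DP}-\ts\|=O_p\Big(\alpha_n\sqrt{p/n}+\sqrt{p/(mn)}\Big).
\end{equation}
It also asserts asymptotic normality in every direction when $\alpha_n=o(1/\sqrt{pm})$ and $p^9m\log^6n/n^5\to0$.

WZZ proceed through normal approximations for the local M-estimators, the gradients and the Newton directions, consistency of variance estimators, and a separate theorem for each iterate. Their proofs are in a supplement, to which the text refers up to a Lemma 39. We have not seen that supplement, so our comparisons concern the route described in their text.

The closest earlier analyses treat related estimators. \citet{Yin} and \citet{Minsker} control the median of local statistics by the Berry--Esseen theorem. \citet{Tu}, following \citet{Zou}, introduce the composite quantile correction for local means. With four moments, their rate contains a bias term $\sqrt p/n$, and their normal limit assumes $p^2\log^3n=o(m)$ and $pm=o(n)$. Their uniform bound for the aggregated gradient carries the factor $\sqrt{p^2\log n/n}$. \citet{ROSE} study a one-step estimator that transmits whole Hessians. The view of an approximate Newton step as a contraction is familiar from \citet{Shamir} and \citet{Jordan}.

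\subsection{Contributions}
Put
\[
\ba=\alpha_n+\frac1m+\frac1{\sqrt n},\qquad \lambda=\sqrt{\frac{p\log n}{n}}.
\]

(1) We prove both conclusions of WZZ with $\ba$ in place of $\alpha_n$, throughout the range (\ref{growth}). The printed statement cannot be proved, because it fails already for the quadratic loss without Byzantine machines (Proposition \ref{counter}). We also use two assumptions absent from that statement, and Remarks \ref{needL} and \ref{needE} show that neither can be deleted.

(2) The main simplification is Lemma \ref{hess}. A coordinatewise median may take each coordinate from a different machine. We therefore bound all matrices assembled from rows of different local Hessians at once. This gives the contraction factor $\lambda$, with no further factor $\sqrt p$. Since $\lambda^2=o(n^{-1/2})$, two iterations reach the final rate from any starting point with the single-machine accuracy $\sqrt{p/n}$.

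(3) It follows that we need no distribution theory for the local M-estimators or the Newton directions. By the symmetry of the quantile levels, the rate does not require any variance estimator to be consistent either.

(4) The rate uses two lemmas, and the normal limit uses two more. The last is a leave-two-out variance calculation of the kind used for stable learning rules \citep{DW,BE}. No result of WZZ is used, and several of their assumptions are dropped.

\subsection{Organization}
Section 2 fixes notation and recalls the classical tools. Section 3 states three lemmas on the DCQ estimator. Section 4 presents the algorithm, the main theorem and the counterexamples. Section 5 discusses the scope of the result, and Section 6 lists the assumptions. The Supplementary Materials at the end contain the proofs.

\section{Preliminaries}
\subsection{Notations}
(1) Let $[m]=\{1,\dots,m\}$ and $[m]_0=\{0\}\cup[m]$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(\theta,r)$ for a closed ball, and $\Psi,\psi$ for the standard normal distribution function and density. Distances between distribution functions are in the supremum norm.

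(2) Limits are taken as $n\to\infty$, and $m$, $p$ and the model may depend on $n$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. The abbreviation w.h.p.\ means with probability tending to one.

(3) Let $F_j(\theta)=n^{-1}\sum_{i\in\mathcal I_j}f(X_i,\theta)$, and let $\hat\theta_j$ minimize $F_j$ over $\Theta$. Put $H=\nabla^2F_\mu(\ts)$ and $\sigma_l^2=\Var\{\nabla f_l(X,\ts)\}$.

(4) For vectors $y_j\in\R^p$ indexed by the machines, and for $J\subset[m]_0$, define
\[
\|y_j\|_J=\Big(\sum_{l=1}^p\max_{j\in J}y_{jl}^2\Big)^{1/2}.
\]
This is a seminorm of the whole array $(y_j)$. It lies between $\max_{j\in J}\|y_j\|$ and $\sqrt p\max_{j\in J}\|y_j\|$, and it equals $\|y\|$ if every $y_j$ equals $y$.

(5) For an $\R^p$-valued function $\phi$ with average $\bar\phi$ on $\mathcal I_0$, and a noise level $s$, the scale vector $S(\phi,s)$ has entries
\[
S_l(\phi,s)=\Big[n^{-2}\sum_{i\in\mathcal I_0}\{\phi_l(X_i)-\bar\phi_l\}^2+s^2\Big]^{1/2}.
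\]
Each $S_l$ is a seminorm in $(\phi,s)$, and $\|S(A\phi,s)\|\le\|A\|\,\|S(\phi,0)\|+\sqrt p\,s$ for any matrix $A$.

\subsection{A brief review of the probabilistic tools}
(1) The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{Massart}: the empirical distribution function $\hat G$ of $m$ independent draws from $G$ satisfies $\PP(\|\hat G-G\|_\infty>x)\le2e^{-2mx^2}$.

(2) The Berry--Esseen theorem in dimensions one and two \citep[Theorem 1.1]{Raic}: let $Y_i$ be i.i.d.\ and centered, with identity covariance. On convex sets, the law of $n^{-1/2}\sum_{i\le n}Y_i$ differs from the standard normal law by at most $C\E\|Y_1\|^3/\sqrt n$.

(3) If $Z\sim\mathbf N(0,P)$ for a correlation matrix $P$, and the $\phi_l$ are bounded, then
\begin{equation}\label{GZ}
\lambda_{\min}(P)\sum_l\Var\phi_l(Z_l)\le\Var\sum_l\phi_l(Z_l)\le\lambda_{\max}(P)\sum_l\Var\phi_l(Z_l).
\end{equation}
This is Corollary 1 of \citet{GuoZhang}. It follows from the Hermite expansion, because Schur's product theorem keeps the spectrum of each entrywise power of $P$ inside $[\lambda_{\min}(P),\lambda_{\max}(P)]$.

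(4) Only the counterexample uses the Edgeworth expansion \citep[Section XVI.4]{Feller}. For a fixed nonlattice law with mean $0$, variance $1$ and third moment $\gamma$, the normalized sum has distribution function $\Psi(x)+\gamma(1-x^2)\psi(x)/(6\sqrt n)+o(n^{-1/2})$, uniformly in $x$.

\section{Distributed composite quantile estimation}
Fix $K\ge1$, and let $\kappa_k=k/(K+1)$, $\Delta_k=\Psi^{-1}(\kappa_k)$ and $c_K=\sum_{k=1}^K\psi(\Delta_k)$. For $y=(y_0,\dots,y_m)$ with median $\mu$ and a scale $\tau\ge0$, the DCQ estimator in equation (4.4) of WZZ is
\begin{equation}\label{dcq}
Q(y,\tau)=\mu-\frac{\tau}{c_K}\sum_{k=1}^K\Big\{\frac1m\sum_{j=1}^m\I(y_j\le\mu+\tau\Delta_k)-\kappa_k\Big\}.
\end{equation}
The definition gives
\begin{equation}\label{crude}
Q(a+by,b\tau)=a+bQ(y,\tau)\quad(b>0),\qquad |Q(y,\tau)-\mu|\le C\tau.
\end{equation}
Nothing more is needed for the messages other than gradients.

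Given numbers $z_j^-\le z_j^+$, call $y$ \emph{$(a,\eta)$-bracketed} if $z_j^--\eta\le y_j\le z_j^++\eta$ for all but at most $am$ indices. The first lemma is deterministic and asks only for an upper bound on the scale.

\begin{lemma}\label{rate}
Let $\hat G^\pm$ be the empirical distribution functions of $z_1^\pm,\dots,z_m^\pm$, and suppose that $\delta=a+1/m+\max_\pm\|\hat G^\pm-\Psi\|_\infty\le1/4$. If $y$ is $(a,\eta)$-bracketed and $\tau\le A+\eta$ with $A\ge1$, then $|Q(y,\tau)|\le CA(\eta+\delta)$.
\end{lemma}

The next two lemmas serve only for asymptotic normality. Let $h=\lceil(m+1)/2\rceil$. For i.i.d.\ $z_0,\dots,z_m$ with continuous distribution function $G$ and $h$-th smallest value $z_{(h)}$, define
\begin{equation}\label{T}
\chi_G(z,t)=\frac1{c_K}\sum_{k=1}^K\{G(t+\Delta_k)-\I(z\le t+\Delta_k)\},\qquad T=\frac1m\sum_{j=1}^m\chi_G(z_j,z_{(h)}).
\end{equation}

\begin{lemma}\label{expand}
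Let $1/m\le\beta\le1/100$. Let $(z_j^-,z_j,z_j^+)$, $j\in[m]_0$, be i.i.d.\ triples with $z_j^-\le z_j\le z_j^+$, whose marginal distribution functions $G^-,G,G^+$ are continuous and within $\beta$ of $\Psi$. There is a random variable $\xi\ge0$ with $\E\xi\le C\beta$ such that, outside an event of probability at most $Ce^{-cm}$,
\[
|Q(y,\tau)-T|\le C\eta+\xi
\]
simultaneously for all $\eta\ge0$, all $(\beta,\eta)$-bracketed $y$ and all $\tau\ge0$ with $|\tau-1|\le\eta$.
\end{lemma}

\begin{lemma}\label{clt}
Let $z_0,\dots,z_m$ be i.i.d.\ in $\R^p$, with continuous marginal distribution functions $G_l$ within $\beta$ of $\Psi$, where $\beta\ge1/m$ and $pm\beta^2\to0$. Let $Z\sim\mathbf N(0,P)$, where $P$ is a correlation matrix with eigenvalues in $[c,C]$. Suppose that the distribution functions of $(z_{1l},z_{1l'})$ and $(Z_l,Z_{l'})$ differ by $o(1/p)$, uniformly in $l,l'$. Let $T_l$ be (\ref{T}) for coordinate $l$. For deterministic $w$ with $c\le\|w\|\le C$,
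\[
\frac{\sqrt m}{\varsigma(w)}\sum_lw_lT_l\stackrel d\to\mathbf N(0,1),\qquad\text{where}\quad \varsigma^2(w)=\Var\Big\{\frac1{c_K}\sum_{l,k}w_l\I(Z_l\le\Delta_k)\Big\}.
\]
\end{lemma}

\section{The private robust quasi-Newton estimator}
\subsection{Quasi-Newton algorithm}
Write $Q[y_j;S]$ for the coordinatewise DCQ estimator with scale vector $S$, when each machine $j\notin\mathcal B$ sends $y_j$. Let $\epsilon_j^{(1)},\dots,\epsilon_j^{(5)}$ be independent standard normal vectors, independent of the data. We denote the iterates $\hat\theta_{cq,DP}$, $\hat\theta_{os,DP}$ and $\hat\theta_{qN,DP}$ of WZZ by $\theta^{(0)}$, $\theta^{(1)}$ and $\theta^{(2)}$.

\emph{Initial estimator.} With $\theta_{med}$ the coordinatewise median of the first messages,
\[
\theta^{(0)}=Q\big[\hat\theta_j+s_1\epsilon_j^{(1)};\ S(\{\nabla^2F_0(\theta_{med})\}^{-1}\nabla f(\cdot,\theta_{med}),s_1)\big].
\]

\emph{One-stage estimator.} With $H_j=\nabla^2F_j(\theta^{(0)})$ and $\Phi(x)=H_0^{-1}\nabla^2f(x,\theta^{(0)})H_0^{-1}$,
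\begin{align*}
g^{(0)}&=Q\big[\nabla F_j(\theta^{(0)})+s_2\epsilon_j^{(2)};\ S(\nabla f(\cdot,\theta^{(0)}),s_2)\big],\\
\theta^{(1)}&=\theta^{(0)}-Q\big[H_j^{-1}g^{(0)}+s_{3,j}\epsilon_j^{(3)};\ S(\Phi g^{(0)},s_{3,0})\big].
\end{align*}

\emph{Quasi-Newton estimator.} With $d=\theta^{(1)}-\theta^{(0)}$,
\begin{align*}
\hat y&=Q\big[\nabla F_j(\theta^{(1)})-\nabla F_j(\theta^{(0)})+s_4\epsilon_j^{(4)};\ S(\nabla f(\cdot,\theta^{(1)})-\nabla f(\cdot,\theta^{(0)}),s_4)\big],\\
g^{(1)}&=Q\big[\nabla F_j(\theta^{(1)})+s_2\epsilon_j^{(2)}+s_4\epsilon_j^{(4)};\ S(\nabla f(\cdot,\theta^{(1)}),(s_2^2+s_4^2)^{1/2})\big],\\
\rho&=1/(d^\top\hat y),\qquad V=I_p-\rho\hat yd^\top,\\
\theta^{(2)}&=\theta^{(1)}-\rho dd^\top g^{(1)}-Q\big[V^\top H_j^{-1}Vg^{(1)}+s_{5,j}\epsilon_j^{(5)};\ S(V^\top\Phi Vg^{(1)},s_{5,0})\big].
\end{align*}

The noise levels are $s_1=\nu_1$, $s_2=\nu_2$, $s_{3,j}=\nu_3\|H_j^{-1}g^{(0)}\|$, $s_4=\nu_4\|d\|$ and $s_{5,j}=\nu_5\|VH_j^{-1}\|\,\|H_j^{-1}Vg^{(1)}\|$, where the $\nu_i$ are deterministic and
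\begin{equation}\label{noise}
c\sqrt{p\log n}/n\le\nu_i\le C\sqrt p\,(\log n)/n.
\end{equation}
For fixed privacy and tuning constants, this covers the calibration in Theorem 4.5 of WZZ and its sub-Gaussian variant.

WZZ do not display the scales for $\hat y$ and $g^{(1)}$, and we have used their rule for $g^{(0)}$. We set $\rho=0$ if $d^\top\hat y=0$. Any other undefined quantity may be assigned an arbitrary value.

\subsection{Convergence rate and asymptotic normality}
The following lemma is the only fact about the local Hessians that we need.

\begin{lemma}\label{hess}
Suppose Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a5} hold and $p^2\log^2n/n\to0$. Fix $J\subset[m]_0$ with $1\le|J|\le n+1$. With probability $1-o(1)$, where $o(1)$ does not depend on $J$,
\[
\|A\{\nabla^2F_j(\theta)-\nabla^2F_\mu(\theta)\}u\|_J+\|S(\nabla^2f(\cdot,\theta)u,0)\|\le C\lambda\|u\|
\]
for all $\theta\in B(\ts,\zeta)$, $u\in\R^p$ and $A\in\{I_p,H^{-1}\}$.
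\end{lemma}

Let $P$ be the correlation matrix of $\nabla f(X,\ts)$, and let $Z\sim\mathbf N(0,P)$. The limiting covariance matrix is $\Sigma_{cq}^K=H^{-1}\Omega H^{-1}$, where
\[
\Omega_{ll'}=\frac{\sigma_l\sigma_{l'}}{c_K^2}\sum_{k,k'}\{\PP(Z_l\le\Delta_k,Z_{l'}\le\Delta_{k'})-\kappa_k\kappa_{k'}\}.
\]

\begin{theorem}\label{main}
Suppose Assumptions \ref{a1}--\ref{a5} hold, $p^2\log^2n/n\to0$, $\log n/m\to0$ and $\alpha_n\to0$. Then
\begin{equation}\label{mainrate}
\|\hat\theta_{qN,DP}-\ts\|=O_p\Big(\ba\sqrt{p/n}+\sqrt{p/(mn)}\Big).
\end{equation}
If also Assumption \ref{a6} holds and $\ba=o(1/\sqrt{pm})$, then for any deterministic unit vector $v$,
\begin{equation}\label{mainclt}
\frac{\sqrt{mn}\,\langle\hat\theta_{qN,DP}-\ts,v\rangle}{(v^\top\Sigma_{cq}^Kv)^{1/2}}\stackrel d\to\mathbf N(0,1).
\end{equation}
\end{theorem}

\begin{remark}
If $m=O(n)$, then (\ref{mainrate}) is (\ref{claim}). This includes the regime $m\log n=o(n)$, which WZZ mention in their Remark 4.2 but omit from their theorem. If $\alpha_n\ge c/\sqrt n$, then $\ba=O(\alpha_n)$, so the replacement changes neither conclusion. The square root in (\ref{mainclt}) is missing from the printed statement.
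\end{remark}

\subsection{The cases in which the printed statement fails}
The term $1/\sqrt n$ in $\ba$ comes from skewness. The term $1/m$ comes from the median being counted by its own indicator in (\ref{dcq}). One example exhibits both.

\begin{proposition}\label{counter}
Let $f(x,\theta)=\|x-\theta\|^2/2$ and $\Theta=B(0,1)$. Let the entries of $-X$ be i.i.d.\ from a fixed bounded law with a density, mean $0$, variance $1$ and third moment $\gamma>0$. Take $K=1$, $m$ even, $\mathcal B=\emptyset$ and $v=p^{-1/2}(1,\dots,1)^\top$. If (\ref{growth}) holds and $b_n=\sqrt{p/m}+\sqrt{pm/n}$ is bounded away from zero, then
\[
\liminf_n\PP\{\sqrt{mn}\,\langle\hat\theta_{qN,DP}-\ts,v\rangle\ge cb_n\}\ge1/2.
\]
\end{proposition}

Here $b_n=\ba\sqrt{pm}$ and $v^\top\Sigma_{cq}^Kv=\pi/2$. In this model, therefore, (\ref{mainclt}) holds if and only if $\ba=o(1/\sqrt{pm})$. The choice $p=1$, $m=2n^2$ meets all the conditions of WZZ and violates both conclusions. The choice $p=m\asymp n^{1/4}$ violates the normal limit although $m\log n=o(n)$.

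\begin{remark}\label{needL}
Without Assumption \ref{a5}, the estimator of WZZ need not exist. Take $p=1$, $\Theta=[-1,1]$, $m$ even and $N=n(m+1)$. Let $X$ consist of a standard normal variable $Y$ and independent random signs $\omega_a$. Put $f(X,0)=0$, $f'(X,0)=Y$ and
\[
f''(X,\theta)=1+\omega_a\sin(2\pi4^N\theta)\quad\text{on the cell }a\le4^N\theta<a+1.
\]
The assumptions of WZZ hold with constants free of $n$. Because of the noise, w.h.p.\ the two middle honest messages of the first round are at least $2^{-N/2}$ apart. In each cell, all $N$ signs equal $1$ with probability $2^{-N}$. By a union bound, w.h.p.\ every subinterval of $\Theta$ of length $2^{-N/2}$ contains such a cell. A single Byzantine machine that knows the data can then place $\theta_{med}$ at a zero of $F_0''$, which the algorithm must invert.
\end{remark}

\begin{remark}\label{needE}
Without Assumption \ref{a6}, the privacy noise can dominate. Take the quadratic loss with $p=1$, $\mathcal B=\emptyset$ and $X=\ts+Y/n$, where $Y$ is a random sign. Moving $\ts$ from $0$ to $a=1/(n\sqrt m)$ is undone by a translation of $(\epsilon_j^{(1)},\epsilon_j^{(2)})_j$ of length $O(1/\sqrt{\log n})$. The two laws of the estimator thus have total variation distance $o(1)$. But (\ref{mainclt}) would give an error $o_p(a)$ under both.
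\end{remark}

\section{Discussions}
The proof shows that the composite quantile correction matters only for the gradients. Plain medians could replace it in the other four aggregations, since only (\ref{crude}) is used there.

The counterexamples show that the growth conditions for $\ba$ cannot be relaxed in a theorem covering all $K$ and all admissible models. They leave room for improvement in special cases, such as even $K$ or symmetric gradients. We do not claim that Assumptions \ref{a5} and \ref{a6} are the weakest possible. The privacy guarantees of WZZ are separate results and are not examined here.

\section{Assumptions}
\begin{assumption}[Parameter space and convexity]\label{a1}
The set $\Theta$ is compact and convex, and $B(\ts,\zeta)\subset\Theta\subset B(\ts,C)$ for a constant $\zeta>0$. The loss is convex and twice differentiable in $\theta$, and both derivatives commute with the expectation.
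\end{assumption}
\begin{assumption}[Population Hessian]\label{a2}
The eigenvalues of $H$ lie in $[c,C]$, and $\nabla^2F_\mu$ is $C$-Lipschitz on $B(\ts,\zeta)$.
\end{assumption}
\begin{assumption}[Gradient]\label{a3}
For $l\in[p]$, $\E\exp\{c|\nabla f_l(X,\ts)|\}\le C$ and $\E|\nabla f_l(X,\ts)|^3\le C\sigma_l^2$.
\end{assumption}
\begin{assumption}[Sub-exponential Hessian]\label{a4}
For $\theta\in B(\ts,\zeta)$ and $\|a\|=1$, $\E\exp[c\,a^\top\{\nabla^2f(X,\theta)-\nabla^2F_\mu(\theta)\}a]\le C$.
\end{assumption}
\begin{assumption}[Continuity of the sample Hessian]\label{a5}
On $B(\ts,\zeta)$, $\nabla^2f(x,\cdot)$ is $L(x)$-Lipschitz, where $\E L(X)\le n^{b_0}$ for some constant $b_0>0$.
\end{assumption}
\begin{assumption}[Gradient covariance]\label{a6}
The eigenvalues of the covariance matrix of $\nabla f(X,\ts)$ lie in $[c,C]$.
\end{assumption}

\begin{remark}
Assumptions \ref{a1}--\ref{a4} are taken from Assumptions 7.1--7.3, 7.5, 7.8, 7.11 and 7.14 of WZZ. Their Assumptions 7.4, 7.9, 7.10, 7.12 and 7.13 are not needed. Assumption \ref{a6} is their Assumption 7.6, read as a bound on all eigenvalues; they impose it for the initial estimator but not in Theorem 4.3. Assumption \ref{a5} is new. It serves only to pass from a net to a ball, and it holds for logistic regression whenever the covariates satisfy $\E\|X\|^3\le n^{b_0}$.

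We read the remaining misprints in WZZ as follows. Their Assumptions 7.4, 7.5 and 7.13 have the form $\E e^{t|Y|}\le e^{Ct^2}$, which literally forces $Y=0$; we take them as the usual tail conditions. Their Assumption 7.8 quantifies over $\theta$ but displays $\ts$; we take it at $\theta$. Moment ratios are multiplied out, and the correlations in their Remark 4.3 are those of the gradient.
\end{remark}

\appendix
\section{Supplementary Materials}
\subsection{Proof of Lemma \ref{rate}}
Let $\hat G$ be the empirical distribution function of $y_1,\dots,y_m$. Bracketing gives, for all $t$,
\[
\Psi(t-\eta)-\delta+1/m\le\hat G(t)\le\Psi(t+\eta)+\delta-1/m.
\]
The median satisfies $\hat G(\mu)\ge1/2-1/m$ and $\hat G(\mu-)\le1/2+1/m$. Hence $|\mu|\le\eta+C\delta$, and so $|\hat G(\mu+\tau\Delta_k)-\Psi(\tau\Delta_k)|\le C(\eta+\delta)$. Since $\Delta_{K+1-k}=-\Delta_k$, we have $\sum_k\Psi(\tau\Delta_k)=K/2=\sum_k\kappa_k$ for every $\tau$. Therefore
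\[
|Q(y,\tau)|\le|\mu|+C(A+\eta)\min(1,\eta+\delta)\le CA(\eta+\delta).\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{hess}}
Put $D(x,\theta)=\nabla^2f(x,\theta)-\nabla^2F_\mu(\theta)$, and let $D_j(\theta)$ be its average on machine $j$. For unit $a$, convexity gives $a^\top Da\ge-C$. Assumption \ref{a4} and polarization then give $\E\exp(c|a^\top Du|)\le C$ for unit $a,u$. As $D$ is centered, $\E\exp(t\,a^\top Du)\le e^{Ct^2}$ for $|t|\le c$.

For a map $\pi:[p]\to J$, let $D^\pi$ be the matrix whose $l$-th row is that of $AD_{\pi(l)}(\theta)$. Then
\[
\|AD_j(\theta)u\|_J=\max_\pi\|D^\pi u\|.
\]
Fix $\theta$, $\pi$ and unit vectors $a,u$. Let $a_j$ agree with $a$ on $\pi^{-1}(j)$ and vanish elsewhere. Then $a^\top D^\pi u=\sum_ja_j^\top AD_j(\theta)u$ and $\sum_j\|a_j\|^2=1$. By independence, $\E\exp(n\lambda\,a^\top D^\pi u)\le e^{Cn\lambda^2}$. Thus
\begin{equation}\label{tail1}
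\PP(a^\top D^\pi u>x\lambda)\le e^{-(x-C)p\log n}.
\end{equation}

For the scale term, let $\omega_i=\|D(X_i,\theta)u\|/\sqrt p$. Since $\cosh\sqrt x$ is convex, Jensen's inequality over the coordinates gives $\E\cosh(c\omega_i)\le C$. Using $\min(\omega_i^2,n)/\sqrt n\le\omega_i$ and $e^x\le1+xe^x$, we get $\E\exp\{c\min(\omega_i^2,n)/\sqrt n\}\le1+C/\sqrt n$ for a smaller $c$. By Markov's inequality, $\max_{i\in\mathcal I_0}\omega_i^2\le n$ and
\begin{equation}\label{tail2}
\|S(\nabla^2f(\cdot,\theta)u,0)\|^2\le\frac p{n^2}\sum_{i\in\mathcal I_0}\omega_i^2\le\frac{Cp}n
\end{equation}
outside an event of probability $Cne^{-c\sqrt n}$.

Now let $a,u$ range over a $1/4$-net of the unit sphere, $\theta$ over an $n^{-b_0-2}$-net of $B(\ts,\zeta)$, and $\pi$ over all $|J|^p$ maps. There are $e^{O(p\log n)}$ choices, and $p\log n=o(\sqrt n)$. A union bound therefore applies to (\ref{tail1}), with $x$ a large constant, and to (\ref{tail2}). Passing to all unit $a,u$ costs a factor of at most $2$. Passing to all $\theta$ adds at most
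\[
Cn^{-b_0-2}\sum_{j\in J\cup\{0\}}\frac1n\sum_{i\in\mathcal I_j}\{L(X_i)+C\},
\]
whose mean is $O(1/n)=o(\lambda)$. \qed

\subsection{Proof of the convergence rate}
Put $e_t=\|\theta^{(t)}-\ts\|$ and $r_n=\sqrt{p/n}\,(\ba+m^{-1/2})$. The condition $p^2\log^2n=o(n)$ gives
\begin{equation}\label{small}
\sqrt p\,\lambda\to0,\qquad\lambda^2=o(n^{-1/2}),\qquad\nu_i=o(n^{-1/2}).
\end{equation}
Shrink $\zeta$ so that $\nabla^2F_\mu\succeq cI_p$ on $B(\ts,\zeta)$. Inequalities between random quantities below hold w.h.p.

\medskip\noindent\textbf{Step 1: consequences of Lemma \ref{hess}.}
If $m\le n$, take $J=[m]_0$. Otherwise let $J$ consist of $0$ and $n$ independent uniform draws from $[m]_0$, made only for the analysis. Consider an array $(y_j)$ that does not depend on these draws. The draws miss the $\lfloor m/\sqrt n\rfloor+1$ largest values of $|y_{jl}|$ with probability at most $e^{-\sqrt n/2}$. In both cases, a union bound gives w.h.p.
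\begin{equation}\label{most}
\#\Big\{j:\ j\in\mathcal B\ \text{ or }\ |y_{jl}|>\max_{i\in J}|y_{il}|\Big\}\le\ba m\quad\text{for all }l\in[p].
\end{equation}
We use this for five arrays. Since $\ba\to0$, applying it to $y_j-x$ and using (\ref{crude}) yields
\begin{equation}\label{agg}
\|Q[y_j;S]-x\|\le\|y_j-x\|_J+C\|S\|.
\end{equation}
The Gaussian tail bound and (\ref{small}) give
\begin{equation}\label{gauss}
\nu_i\|\epsilon_j^{(i)}\|_J+\sqrt p\,\nu_i\le C\lambda.
\end{equation}

Let $\theta,\theta'\in B(\ts,\lambda)$. By Assumption \ref{a2}, Lemma \ref{hess} holds on this ball with $H$ in place of $\nabla^2F_\mu(\theta)$. Integration along the segment gives
\begin{equation}\label{incr}
\begin{split}
&\|\nabla F_j(\theta')-\nabla F_j(\theta)-H(\theta'-\theta)\|_J\\
&\qquad+\|S(\nabla f(\cdot,\theta')-\nabla f(\cdot,\theta),0)\|\le C\lambda\|\theta'-\theta\|.
\end{split}
\end{equation}
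For $j\in J$, the matrix $E_j=\nabla^2F_j(\theta)-H$ has norm at most $C\lambda$. Hence $(H+E_j)^{-1}=H^{-1}-H^{-1}E_jH^{-1}+O(\lambda^2)$ in spectral norm, and
\begin{equation}\label{inv}
\|[\{\nabla^2F_j(\theta)\}^{-1}-H^{-1}]u\|_J\le C(\lambda+\sqrt p\,\lambda^2)\|u\|\le C\lambda\|u\|.
\end{equation}

\medskip\noindent\textbf{Step 2: the initial estimator.}
Call $j$ good if $j\notin\mathcal B$ and $\nabla^2F_j\succeq(c/2)I_p$ on $B(\ts,\zeta)$. By Lemma \ref{hess} for singletons and Markov's inequality, at least three quarters of the machines are good.

For good $j$, move from $\ts$ towards $\hat\theta_j$ by the distance $x=\min(\|\hat\theta_j-\ts\|,\zeta)$. By convexity, $F_j$ at this point is at most $F_j(\ts)$. Taylor's formula then gives $x\le C\|\nabla F_j(\ts)\|$. As $\Theta$ is bounded, $\|\hat\theta_j-\ts\|\le C\|\nabla F_j(\ts)\|$.

In each coordinate, at least $(m+1)/4$ good messages are as far from $\ts_l$ as the median is. Therefore
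\[
\|\theta_{med}-\ts\|^2\le\frac C{m+1}\sum_{j=0}^m\big\{\|\nabla F_j(\ts)\|^2+s_1^2\|\epsilon_j^{(1)}\|^2\big\}.
\]
The right side has mean $O(p/n)$, and so does $\|S(\nabla f(\cdot,\ts),0)\|^2$. By (\ref{incr}) and (\ref{inv}), the first scale vector has norm $O_p(\sqrt{p/n})$. Thus $e_0=O_p(\sqrt{p/n})$ by (\ref{crude}).

\medskip\noindent\textbf{Step 3: the gradients.}
Let $t\in\{0,1\}$ and suppose that $e_t=O_p(\sqrt{p/n})$, so that $\theta^{(t)}\in B(\ts,\lambda)$. Put $q^{(t)}=g^{(t)}-H(\theta^{(t)}-\ts)$. We show that
\begin{equation}\label{q}
\|q^{(t)}\|\le O_p(1)\,(\lambda e_t+r_n).
\end{equation}
Define $\bs_l^2=\sigma_l^2+ns_2^2$, $\beta_l=1/(\bs_l\sqrt n)$ and
\begin{gather*}
z_{jl}=\frac{\sqrt n}{\bs_l}\{\nabla F_{jl}(\ts)+s_2\epsilon_{jl}^{(2)}\},\qquad z_{jl}^\pm=z_{jl}\pm\beta_l|\epsilon_{jl}^{(4)}|,\\
\tau_l^*=\frac{\sqrt n}{\bs_l}S_l(\nabla f(\cdot,\ts),s_2).
\end{gather*}
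By (\ref{noise}), $\bs_l\le C$ and $\max_l\beta_l\to0$. The variable $\bs_lz_{jl}$ is distributed as the normalized sum of $n$ copies of $\nabla f_l(X,\ts)+\sqrt n\,s_2\epsilon$, with $\epsilon$ standard normal. This summand has variance $\bs_l^2$ and third absolute moment at most $C\bs_l^2$. By the Berry--Esseen theorem, the distribution function of $z_{jl}$ is within $C\beta_l$ of $\Psi$. Conditioning on $\epsilon_{jl}^{(4)}$ gives the same for $z_{jl}^\pm$.

Truncation at $C\log n$ and Assumption \ref{a3} give $\E\{\nabla f_l(X,\ts)\}^4\le C\bs_l^2\log n$. Hence, by (\ref{noise}),
\[
\sum_l\Var\Big[\frac1{n\bs_l^2}\sum_{i\in\mathcal I_0}\{\nabla f_l(X_i,\ts)\}^2\Big]\le\frac{Cp\log n}{n^2s_2^2}\le C.
\]
Each bracket has mean at most $1$ and is at least $\tau_l^{*2}-1$. So $A=1+\max_l\tau_l^*=O_p(1)$.

If $t=1$, then $s_4=\nu_4\|d\|=O_p(p\log n/n^{3/2})=o_p(1/n)$. The standardized fourth noise is thus at most $\beta_l|\epsilon_{jl}^{(4)}|$ in absolute value. Put
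\begin{align*}
\eta_l={}&\max_{j\in J}\big|\{\nabla F_j(\theta^{(t)})-\nabla F_j(\ts)-H(\theta^{(t)}-\ts)\}_l\big|\\
&+S_l(\nabla f(\cdot,\theta^{(t)})-\nabla f(\cdot,\ts),0)+1/n.
\end{align*}
By (\ref{incr}), $\|\eta\|\le C\lambda e_t+\sqrt p/n$. By (\ref{crude}) and (\ref{most}),
\begin{equation}\label{rep}
q_l^{(t)}=\frac{\bs_l}{\sqrt n}Q(y,\tau_l),\qquad|\tau_l-\tau_l^*|\le\frac{\sqrt n\,\eta_l}{\bs_l},
\end{equation}
where $y$ is $(\ba,\sqrt n\,\eta_l/\bs_l)$-bracketed by the $z_{jl}^\pm$.

Let $\delta_l$ be the corresponding quantity in Lemma \ref{rate}. Since $\log p=o(m)$, the DKW inequality gives $\max_l\delta_l\le1/4$ w.h.p. Since $\bs_l\beta_l=n^{-1/2}$, it also gives $\E(\bs_l\delta_l)^2\le C(\ba^2+1/m)$. Lemma \ref{rate} yields $|q_l^{(t)}|\le CA(\eta_l+\bs_l\delta_l/\sqrt n)$. Summing the squares proves (\ref{q}).

\medskip\noindent\textbf{Step 4: the two iterations.}
We claim that
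\begin{equation}\label{newton}
\|\theta^{(t+1)}-\theta^{(t)}+H^{-1}g^{(t)}\|\le C\lambda\|g^{(t)}\|,\qquad t=0,1.
\end{equation}
By the definition of $q^{(t)}$, this implies
\begin{equation}\label{rec}
\|\theta^{(t+1)}-\ts+H^{-1}q^{(t)}\|\le C\lambda(e_t+\|q^{(t)}\|).
\end{equation}

For $t=0$, apply (\ref{agg}) with $x=H^{-1}g^{(0)}$. The messages are controlled by (\ref{inv}), the noise by (\ref{gauss}), and the scale by Lemma \ref{hess}. This proves (\ref{newton}). Then (\ref{q}) and (\ref{rec}) give $e_1=O_p(r_n+\lambda\sqrt{p/n})$, so Step 3 also applies to $t=1$.

For $t=1$, (\ref{agg})--(\ref{incr}) give $\|\hat y-Hd\|\le C\lambda\|d\|$. If $d\ne0$, it follows that $0<\rho\le C/\|d\|^2$ and $\|\hat y\|\le C\|d\|$. Write $u=d-H^{-1}\hat y$, so that $\|u\|\le C\lambda\|d\|$. Expanding gives the classical BFGS identity \citep[see][]{DM}
\[
V^\top H^{-1}V+\rho dd^\top-H^{-1}=\rho(ud^\top+du^\top)-\rho^2(u^\top\hat y)dd^\top.
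\]
The right side has norm at most $C\lambda$. If $d=0$, the left side vanishes.

In either case $\|V\|\le C$. Also $V^\top x_j=x_j-\rho d(\hat y^\top x_j)$, so $\|V^\top x_j\|_J\le C\|x_j\|_J$ for every array. Hence (\ref{agg}) with $x=V^\top H^{-1}Vg^{(1)}$ proves (\ref{newton}) as before.

Finally, (\ref{q}), (\ref{rec}) and (\ref{small}) give $e_2=O_p(r_n+\lambda^2\sqrt{p/n})=O_p(r_n)$, which is (\ref{mainrate}). \qed

\medskip
For later use, the same bounds show that
\begin{equation}\label{final}
\lambda e_1+\|\theta^{(2)}-\ts+H^{-1}q^{(1)}\|=O_p(\lambda r_n+\lambda^2\sqrt{p/n})=o_p\Big(\frac{1+\ba\sqrt{pm}}{\sqrt{mn}}\Big).
\end{equation}

\subsection{Proof of Lemma \ref{expand}}
Let $b=\lfloor\beta m\rfloor$, $M=z_{(h)}$ and $W=z^+_{(h+b+1)}-z^-_{(h-b)}$. The median $\mu$ of $y$ lies in $[y_{(h)},y_{(h+1)}]$, so bracketing gives $|\mu-M|\le W+\eta$.

Each of $G^-(z^-_{(h-b)})$, $G(M)$ and $G^+(z^+_{(h+b+1)})$ is a uniform order statistic $U$, with $|\E U-1/2|\le C\beta$ and $\Var U\le1/m$. Let $\mathcal E$ be the event that all three lie in $[1/4,3/4]$. By the DKW inequality, $\PP(\mathcal E^c)\le Ce^{-cm}\le C\beta$. On $\mathcal E$, Taylor's formula for $\Psi^{-1}$ shows that each of the three sample points equals $\sqrt{2\pi}(U-1/2)+O\{(U-1/2)^2+\beta\}$. Hence
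\[
\E\{(W+M^2)\I(\mathcal E)\}\le C\beta.
\]

Let $N_k(u)$ count the intervals $[z_j^-,z_j^+]$ within distance $u$ of $M+\Delta_k$, omitting the index of $M$. For fixed $t$, one interval is within $u$ of $t$ with probability $G^-(t+u)-G^+(t-u)\le u+2\beta$.

Condition on $M$, on its index and on the set $\{j:z_j<M\}$. The other $m$ triples are then independent, each conditioned on $z_j<M$ or on $z_j>M$. If $G(M)\in[1/4,3/4]$ and $u\ge\beta$, each is counted with probability at most $4(u+2\beta)\le12u$. So $e^{N_k(u)}$ has conditional mean at most $e^{21mu}$, and
\[
\xi_k=\frac1m\sum_{i\ge1}\exp\{N_k(i\beta)-22mi\beta\}
\]
has conditional mean at most $1/m$. Rounding $u$ up to a positive multiple of $\beta$ and using $x\le e^x$, we obtain
\[
N_k(u)/m\le22(u+\beta)+\xi_k\quad\text{for all }u\ge0.
\]

Take $u=W+C\eta$. Apart from the $b$ exceptional indices and the index of $M$, the indicators $\I(y_j\le\mu+\tau\Delta_k)$ and $\I(z_j\le M+\Delta_k)$ differ only if $j$ is counted by $N_k(u)$. Replacing $(y,\mu,\tau)$ by $(z,M,1)$ in (\ref{dcq}) therefore changes its value by at most $C(\eta+W+\beta+\sum_k\xi_k)$. The new value is
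\[
T+M-\frac1{c_K}\sum_k\{G(M+\Delta_k)-\Psi(\Delta_k)\}=T+O(M^2+\beta).
\]
The lemma follows with $\xi=C(W+M^2+\beta+\sum_k\xi_k)\I(\mathcal E)$. \qed

\subsection{Proof of Lemma \ref{clt}}
For $t\in\R^p$, put $\Gamma_j(t)=\sum_lw_l\chi_{G_l}(z_{jl},t_l)$ and $R_j(t)=\Gamma_j(t)-\Gamma_j(0)$. For fixed $t$, both are centered. Their variances depend only on bivariate distribution functions. Replacing $z_j$ by $Z$ thus changes them by $(\sum_l|w_l|)^2o(1/p)=o(1)$, uniformly in $t$. By (\ref{GZ}), $\varsigma^2(w)\ge c$ and
\begin{equation}\label{vars}
\Var\Gamma_1(0)=\varsigma^2(w)+o(1),\qquad\E R_1(t)^2\le C\sum_lw_l^2\min(|t_l|,1)+o(1).
\end{equation}
Since $|\Gamma_j(0)|\le C\sqrt p=o(\sqrt m)$, Lindeberg's theorem applies to $m^{-1/2}\sum_{j=1}^m\Gamma_j(0)$. It remains to show that $m^{-1/2}\sum_{j=1}^mR_j(M)=o_p(1)$, where $M$ is the vector of coordinatewise $h$-th order statistics.

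Let $M^j$ be this vector after replacing $z_j$ by $0$, and let $M^{12}$ be the vector after replacing both $z_1$ and $z_2$. Let $\mathcal F$ be generated by the $z_j$ with $j\ne1,2$. Let $I_l$ be the interval between their $(h-2)$-th and $h$-th smallest values in coordinate $l$. It contains $M_l$, $M_l^1$, $M_l^2$ and $M_l^{12}$, and its endpoints tend to zero in probability, uniformly in $l$.

The $G_l$-measure of $I_l$ is a sum of two uniform spacings, with second moment $6/\{m(m+1)\}$. Outside an event of probability $Ce^{-cm}$, we have $I_l\subset[-1,1]$, where $\psi$ is bounded below. Therefore $\ell_l=\min(|I_l|,1)$ satisfies $\E\ell_l^2\le C\beta^2$.

For $j=1,2$, define
\[
O_j=\sum_l|w_l|\sup_{t,t'\in I_l}|\chi_{G_l}(z_{jl},t)-\chi_{G_l}(z_{jl},t')|.
\]
Given $\mathcal F$, these two variables are i.i.d.\ with mean at most $C\sum_l|w_l|(\ell_l+\beta)$. By the Cauchy--Schwarz inequality,
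\[
(\E O_1)^2\le\E(O_1O_2)\le Cp\beta^2=o(1/m).
\]
Replacing every $R_j(M)$ by $R_j(M^j)$ thus changes the normalized sum by at most $\sqrt m\,\E O_1=o(1)$ in $L^1$. Moreover,
\[
\E\{R_1(M^1)R_2(M^2)\}=\E\big[\{R_1(M^1)-R_1(M^{12})\}\{R_2(M^2)-R_2(M^{12})\}\big],
\]
because each of the three added products vanishes on integrating over $z_1$ or over $z_2$. Hence
\[
\E\Big\{\frac1{\sqrt m}\sum_{j=1}^mR_j(M^j)\Big\}^2\le\E R_1(M^1)^2+m\E(O_1O_2)\to0.
\]
The first term tends to zero by (\ref{vars}), since $M^1$ is independent of $z_1$. \qed

\subsection{Proof of the asymptotic normality}
Use the notation of Step 3 with $t=1$. Assumption \ref{a6} places the $\bs_l$ and the eigenvalues of $P$ in $[c,C]$. The triples $(z_{jl}^-,z_{jl},z_{jl}^+)$ therefore satisfy Lemma \ref{expand} with $\beta=C\ba$. Bounded fourth moments give $\E(\tau_l^*-1)^2\le\E(\tau_l^{*2}-1)^2\le C/n$.

Let $w_l=\bs_l(H^{-1}v)_l$. Apply Lemma \ref{expand} to (\ref{rep}) in every coordinate; the exceptional events have total probability $Cpe^{-cm}=o(1)$. By the Cauchy--Schwarz inequality and (\ref{final}),
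\begin{align*}
\Big|\sqrt n\,\langle H^{-1}q^{(1)},v\rangle-\sum_lw_lT_l\Big|&\le C\sum_l|w_l|(\sqrt n\,\eta_l+|\tau_l^*-1|+\xi_l)\\
&\le C\sqrt n\,\lambda e_1+O_p(\sqrt p\,\ba)=o_p(m^{-1/2}).
\end{align*}
Using (\ref{final}) again, $\sqrt{mn}\,\langle\theta^{(2)}-\ts,v\rangle=-\sqrt m\sum_lw_lT_l+o_p(1)$.

We now check the bivariate hypothesis of Lemma \ref{clt}. For $l\ne l'$, the pair $(z_{1l},z_{1l'})$ is distributed as a normalized sum of $n$ i.i.d.\ vectors with bounded third moments. Its covariance matrix is within $Cns_2^2$ of that of $(Z_l,Z_{l'})$, whose eigenvalues lie in $[c,C]$. On such matrices, the bivariate normal law is Lipschitz in total variation. By the Berry--Esseen theorem, the two distribution functions differ by at most
\[
C(n^{-1/2}+ns_2^2)\le C(n^{-1/2}+p\log^2n/n)=o(1/p).
\]
The case $l=l'$ was covered in Step 3. So Lemma \ref{clt} applies.

Finally, $v^\top\Sigma_{cq}^Kv=\varsigma^2(w')$ with $w_l'=\sigma_l(H^{-1}v)_l$. By (\ref{GZ}), $\varsigma$ is a norm uniformly equivalent to the Euclidean norm, and $\|w-w'\|\to0$. Hence $\varsigma(w)/\varsigma(w')\to1$, which proves (\ref{mainclt}). \qed

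\subsection{Proof of Proposition \ref{counter}}
Here $H=I_p$, and all $\bs_l$ equal one number $\bs\to1$. In (\ref{rep}) with $t=1$, we have exactly $y_j=z_{jl}+\sqrt n\,s_4\epsilon_{jl}^{(4)}/\bs$. Since $s_4=o_p(1/n)$, there is a deterministic $\omega_n=o(n^{-1/2})$ such that w.h.p.\ $y_j$ lies between the numbers $z_{jl}^\pm:=z_{jl}\pm\omega_n|\epsilon_{jl}^{(4)}|$ for all $j,l$. These brackets are independent across $l$.

Let $G^+$ be the distribution function of $z_{jl}^+$, and let $M_l^+=\med\{z_{jl}^+:j\in[m]_0\}$. Convolving the Edgeworth expansion with the two noises gives
\[
G^+(x)=\Psi(x)+\frac{\gamma(1-x^2)\psi(x)}{6\sqrt n}+o(n^{-1/2})
\]
uniformly on $[-1/2,1/2]$. By the DKW inequality, w.h.p.\ all $M_l^+$ lie in this interval. Then $M_l^+\le Y_l-c/\sqrt n$, where $Y_l=\Psi^{-1}\{G^+(M_l^+)\}$. The $Y_l$ are independent and symmetric, each being the median of $m+1$ independent standard normal variables.

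At least $m/2+1$ of $y_0,\dots,y_m$ are at most their median $\mu$. Hence $\sum_{j=1}^m\I(y_j\le\mu)\ge m/2+\I(y_0>\mu)$. Also $\tau_l\ge\tau_l^*\ge\psi(0)$ for all $l$ w.h.p., because $\sum_l\E(\tau_l^*-1)^2\le Cp/n$. Since $\mu\le M_l^+\le1/2$,
\[
Q(y,\tau_l)\le Y_l-\frac c{\sqrt n}-\frac1m\I(z_{0l}^->1/2).
\]
The last indicators are independent with means at least $c$, so their sum is at least $cp-O_p(\sqrt p)$. By (\ref{final}),
\[
\sqrt{mn}\,\langle\theta^{(2)}-\ts,v\rangle\ge-\bs\sqrt{m/p}\sum_lY_l+cb_n-o_p(1+b_n).
\]
The first term on the right is nonnegative with probability $1/2$. \qed

\begin{thebibliography}{99}
\bibitem[Bousquet and Elisseeff(2002)]{BE} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526.
\bibitem[Dennis and Mor\'e(1977)]{DM} Dennis, J. E. and Mor\'e, J. J. (1977). Quasi-Newton methods, motivation and theory. \emph{SIAM Review}, 19:46--89.
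\bibitem[Devroye and Wagner(1979)]{DW} Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Transactions on Information Theory}, 25:202--207.
\bibitem[Feller(1971)]{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edition. Wiley.
\bibitem[Guo and Zhang(2022)]{GuoZhang} Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Processes and their Applications}, 150. arXiv:1904.12897.
\bibitem[Jordan et al.(2019)]{Jordan} Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{Journal of the American Statistical Association}, 114:668--681.
\bibitem[Massart(1990)]{Massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283.
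\bibitem[Minsker and Strawn(2017)]{Minsker} Minsker, S. and Strawn, N. (2017). Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.
\bibitem[Rai\v{c}(2019)]{Raic} Rai\v{c}, M. (2019). A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli}, 25. arXiv:1802.06475.
\bibitem[Shamir et al.(2014)]{Shamir} Shamir, O., Srebro, N. and Zhang, T. (2014). Communication efficient distributed optimization using an approximate Newton-type method. \emph{ICML}. arXiv:1312.7853.
\bibitem[Tu et al.(2021)]{Tu} Tu, J., Liu, W., Mao, X. and Chen, X. (2021). Variance reduced median-of-means estimator for Byzantine-robust distributed inference. \emph{Journal of Machine Learning Research}, 22. arXiv:2103.02860.
\bibitem[Wang et al.(2023)]{ROSE} Wang, C., Zhu, X. and Zhu, L. (2023). Byzantine-robust distributed one-step estimation. arXiv:2307.07767.
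\bibitem[Wang et al.(2024)]{WZZ} Wang, C., Zhu, L. and Zhu, X. (2024). Distributed quasi-Newton robust estimation under differential privacy. arXiv:2408.12353.
\bibitem[Yin et al.(2018)]{Yin} Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. \emph{ICML}. arXiv:1803.01498.
\bibitem[Zou and Yuan(2008)]{Zou} Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Annals of Statistics}, 36:1108--1126.
\end{thebibliography}
\end{document}
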